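# Gauss-Newton and Natural Gradient Steps Cost More than Gradients: Unconditional Lower Bounds and a Sharp Batch-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional superlinear lower bounds on the cost of damped Gauss-Newton and natural gradient steps. For a fully connected network of width $m$ and a mini-batch of size $m\ll N\le m^2$, every algebraic algorithm for the step uses $\Omega(Nm\log(N/m))$ operations. The bound holds for randomized algorithms and for algorithms that guarantee only a positive fraction of the optimal model decrease. It holds even if dense matrix products, inverses and factorizations are charged only the size of their results. At these prices backpropagation costs $\Theta(Nm+m^2)$. Hence the step has the cost of a gradient if and only if $N=O(m)$, exactly the range in which the Sherman-Morrison-Woodbury method of Ren and Goldfarb attains that cost. On sparse data, a gradient can take $O(n)$ arithmetic operations while the step takes $\Omega(n\log n)$. The same lower bound follows for solving sparse positive definite linear systems.

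## 1 Introduction

First-order methods for training neural networks (NNs) rest on the cheap gradient principle: a gradient costs at most a constant times as much as a function value [6]. Gauss-Newton (GN) and natural gradient (NG) methods often need far fewer iterations, but each iteration solves a large linear system. Much work has tried to bring the cost of this solve down to that of a gradient. Hessian-free (HF) methods truncate an iterative solver [23], and KFAC replaces the matrix by a simpler one [24].

Ren and Goldfarb [27] showed that no approximation is needed when the mini-batch is small. The per-sample gradient of a layer has rank one, so the Sherman-Morrison-Woodbury (SMW) formula yields the exact Levenberg-Marquardt (LM) step from a cheaply formed Gram matrix. The overhead is constant while the batch is no larger than the layers are wide, and it grows beyond that point. This leaves open whether the restriction belongs to the method or to the problem, and more generally whether there is a cheap gradient principle for second-order steps.

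### 1.1 Our Contributions

We show that the restriction belongs to the problem and that there is no such principle. No complexity hypothesis is used.

- **A sharp threshold.** For width $m$ and batch size $m\ll N\le m^2$, the GN and NG steps cost $\Omega(Nm\log(N/m))$, even when dense linear algebra has linear cost (Theorem 2). In that model, and at fixed depth, SMW matches the cost of backpropagation whenever any algorithm does (Corollary 1).
- **Polynomial overhead for few rounds.** An algorithm made of a fixed number $T$ of rounds of products and inverses costs $\Omega(Nm(N/m)^{1/(32T)})$ (Theorem 2). SMW is an algorithm of this kind.
- **No cheap second-order step.** In ordinary arithmetic there are least-squares models whose gradient costs $O(n)$ and whose GN, Newton and NG steps cost $\Omega(n\log n)$ (Theorem 3). As far as we know, this is also the first superlinear lower bound for sparse linear systems that holds for all algebraic algorithms.

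The bounds apply to exact steps even on inputs with condition number at most 2. They also apply to arbitrarily crude steps whose guarantee is uniform in the damping. They do not apply to approximate iterative solvers whose cost may grow with the condition number.

### 1.2 Closely Related Work

Gram matrix methods related to [27] appear in [10, 29], are used for neural quantum states [11], and are analyzed in [18]. Rahimi [26] solves Newton systems in time linear in the depth of the network. Known lower bounds for linear systems restrict the algorithm, for example to elimination [21] or to matrix-vector products [12], or they are relative to another problem or a conjecture [4, 22]. Several hypotheses behind conditional bounds have recently been refuted [1, 16], which adds to the interest of unconditional ones. The NP-hardness results of [8] concern Fisher matrices of implicitly described distributions, whereas ours are given by an explicit batch.

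We build on the degree bound of Strassen [31] and Baur and Strassen [6]. It gives nothing superlinear when applied to the step itself, because the step is the solution of a linear number of quadratic equations. We apply it to the denominators that an algorithm must create. Andrews [2] showed that nonzero multiples of the generic determinant are as hard as matrix multiplication. That bound is relative, and it is void when products have linear cost. It uses a degeneration to products of minors due to Andrews and Forbes [3], and our Lemma 9 is a local relative of that degeneration. The idea that extra factors cannot lower the degree of a gradient map appears, for polynomials, in Fassarella and Pereira [15]. Polar degrees are used for determinantal complexity in [28], and infinitesimals are used against randomized trees in [19]. Our hard instances rely on the Schubert calculus of Eisenbud and Harris [13] and of Mukhin, Tarasov and Varchenko [25].

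## 2 Background

### 2.1 Feed-forward Neural Networks

We consider fully connected networks with widths $m_0,\dots,m_L$ and $m_L=1$. On input $v^{(0)}$, the network computes $h^{(l)}=W^{(l)}v^{(l-1)}+b^{(l)}$, with $v^{(l)}=\phi(h^{(l)})$ for $l<L$, and outputs $\hat y=h^{(L)}$. The vector $\theta$ collects the weights and biases. On a batch of $N$ points with residuals $e_i=\hat y_i-y_i$, the loss is $\frac1{2N}\sum_i e_i^2$. We write $J_i=\partial\hat y_i/\partial\theta$ and $g_i^{(l)}=\nabla_{h_i^{(l)}}\hat y_i$. The block of $J_i$ that corresponds to $W^{(l)}$ is $g_i^{(l)}(v_i^{(l-1)})^\top$.

### 2.2 Curvature matrices and damping

The gradient, the GN matrix and the (empirical) Fisher matrix used in [27] are
$$g=\frac1N\sum_i e_iJ_i^\top,\qquad B_{\rm GN}=\frac1N\sum_i J_i^\top J_i,\qquad B_{\rm NG}=\frac1N\sum_i e_i^2J_i^\top J_i .$$
Let $B$ be either matrix and let $\lambda>0$. The LM step $p^*=-(B+\lambda I)^{-1}g$ minimizes
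$$Q(p)=g^\top p+\tfrac12p^\top(B+\lambda I)p. \tag{1}$$
For $0<\eta\le1$, we call $p$ an *$\eta$-step* if $Q(p)\le\eta\,Q(p^*)$. Equivalently, its relative error in the norm of $B+\lambda I$ is at most $\sqrt{1-\eta}$.

### 2.3 Model of computation

A *program* for given dimensions is a finite decision tree that stores real numbers. It receives $\theta$, the batch, $\lambda$, and all $v_i^{(l)}$, $g_i^{(l)}$, $e_i$ and $J_i$. At no cost, it may form any real affine combination of stored numbers and branch on its sign. It pays for four operations on matrices of any size:

1. the product of two matrices;
2. the inverse of a nonsingular matrix;
3. the Cholesky factor of a positive definite matrix;
4. the eigendecomposition of a symmetric matrix with distinct eigenvalues, with the eigenvalues sorted and the first nonzero entry of each unit eigenvector positive.

An operation costs the number of entries in its result, and an illegal argument counts as failure. The *cost* of a program is the largest total cost of a path. A scalar multiplication, division or square root costs at most 2. Our lower bounds therefore hold for arithmetic circuits and for algebraic computation trees [7].

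A program is *rational* if it uses only operations 1 and 2. It has *$T$ rounds* if the operations on each path fall into $T$ groups, such that the arguments in a group depend only on the input and on earlier groups. A randomized program is a probability distribution on programs, each obeying the stated bounds.

We say that a possibly randomized program *solves the LM problem* if it does at least one of the following, with probability at least $1/2$ on each input concerned:

- **(a)** it returns an $\eta$-step on every input, for some $\eta>0$ that may depend on the dimensions;
- **(b)** it returns $p^*$ on every input with $\|B\|\le\lambda$.

## 3 Our Innovation: a general framework for bounding the cost of a step

A program that solves a linear system must compute a quantity that vanishes where the matrix is singular. We show that every sufficiently singular point then forces a solution of a system of quadratic equations whose size is proportional to the cost. Bézout's theorem limits the number of these solutions.

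### 3.1 Nodes

Let $q=r^2$. Let $A(x)$ be a square matrix whose entries are real affine functions of $x=(x_1,\dots,x_q)$, and let $P=\det A$. We call $x^*\in\mathbb C^q$ a *node* if there are local holomorphic coordinates $U=(U_{ij})_{i,j\le r}$, centered at $x^*$, in which $P=\det U$.

Fix a real vector $u$. A constant diagonal matrix $\Lambda\succeq0$ is *admissible* if $\Lambda_{ii}>0$ whenever $u_i\ne0$. We study programs that receive $(x,\lambda)$ and minimize
$$\psi(z)=u^\top A(x)z+\tfrac12\,z^\top\big(A(x)^\top\Lambda A(x)+\lambda I\big)z. \tag{2}$$
Such a program *solves* (2) if it returns an $\eta$-step for all real $x$ and all $\lambda>0$, or if it returns the exact minimizer on some nonempty open set of inputs. As before, success probability $1/2$ suffices.

### 3.2 The equations of a path

We describe each operation by quadratic equations, appending some reciprocals $\ell$ to its result. We also attach to it a polynomial $\Delta$ in its argument.

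| Operation | Equations | $\Delta$ | $d\log\Delta$ |
|---|---|---|---|
| product | $Z=XY$ | $1$ | $0$ |
| inverse | $XZ=I$ | $\det X$ | $\operatorname{tr}(Z\,dX)$ |
| Cholesky | $ZZ^\top=X$, $\ell_jZ_{jj}=1$ ($Z$ lower triangular) | product of the leading principal minors | $2\sum_i\sum_{j\le i}\ell_j\,dZ_{jj}$ |
| eigendecomposition | $Xv_j=\mu_jv_j$, $v_j^\top v_j=1$, $\ell_{ij}(\mu_i-\mu_j)=1$ ($i<j$) | discriminant of the characteristic polynomial | $2\sum_{i<j}\ell_{ij}\,d(\mu_i-\mu_j)$ |

In each row, the number of equations equals the number of unknowns and is at most twice the cost. For complex arguments with $\Delta\neq0$, all solutions are nondegenerate and their number is constant. For $a\times a$ matrices it is $1$, $1$, $2^a$ and $2^aa!$, respectively. Thus the solutions form a finite étale cover of $\{\Delta\ne0\}$. Finally, the coefficients of $d\log\Delta$ are affine in the unknowns.

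Fix a path of a program for (2). Let $w$ collect all its unknowns, let $E(x,\lambda,w)=0$ be all its equations, and let $\Delta_t$ belong to its $t$-th operation. The output is affine in $(x,\lambda,w)$. A *generic run* is a solution $w$ in a field containing $\mathbb C(x,\lambda)$, with all $\Delta_t\ne0$. Then $\mathcal K=\mathbb C(x,\lambda,w)$ is a finite extension of $\mathbb C(x,\lambda)$, and $\nabla_x$ extends uniquely to it. Choose real numbers $\alpha_t$ that are linearly independent over $\mathbb Q$, and put
$$c=\sum_t\alpha_t\,\frac{\nabla_x\Delta_t}{\Delta_t}\in\mathcal K^q. \tag{3}$$

**Lemma 1.** *Consider a generic run of a path of cost at most $s$, and suppose that $c_1,\dots,c_q,\lambda$ are algebraically independent. Then*
$$[\mathcal K:\mathbb C(c,\lambda)]\le2^{4s+q}.$$
*If the program is rational with $T$ rounds, then also $[\mathcal K:\mathbb C(c,\lambda)]\le\big(11(1+s/q)\big)^{qT}$.*

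*Proof.* With $\lambda$ fixed, the table gives $\sum_t\alpha_t\,d\log\Delta_t=a_x^\top dx+a_w^\top dw$, where $a_x$ and $a_w$ are affine in $w$. The Jacobian $E_w$ is block triangular and nonsingular. With $\mu=-E_w^{-\top}a_w$ we have
$$E=0,\qquad a_w+E_w^\top\mu=0,\qquad a_x+E_x^\top\mu=c .$$
This is a square system of at most $4s+q$ equations of degree at most 2 in $(x,w,\mu)$. Distinct embeddings of $\mathcal K$ over $\mathbb C(c,\lambda)$ into an algebraic closure give distinct solutions. These solutions are isolated, because $E_w$ is nonsingular and, by algebraic independence, so is $\partial c/\partial x$. Bézout's inequality gives the first bound.

For the second bound, work over the algebraic closure of $\mathbb C(\lambda)$. Let $Y_i$ be the closure of the graph of the first $i$ rounds. It is irreducible of dimension $q$, and $\deg Y_0=1$. Suppose round $i$ has $s_i\le s$ unknowns. Its equations have degree at most 2 in the earlier variables and at most 1 in the new ones.

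The points in which $Y_i$ meets $q$ generic hyperplanes are therefore isolated solutions, in $Y_{i-1}\times\mathbb A^{s_i}$, of $s_i+q$ equations of bidegree at most $(2,1)$. The bihomogeneous Bézout inequality gives
$$\deg Y_i\le2^q\binom{s_i+q}{q}\deg Y_{i-1}\le\big(2e(1+s/q)\big)^q\deg Y_{i-1}.$$
By the rules $d(XY)=dX\,Y+X\,dY$ and $d(X^{-1})=-X^{-1}dX\,X^{-1}$, the vector $c$ is a polynomial of degree at most $2T\le2^T$ in $(x,w)$. A generic fiber of $c$ thus has at most $2^{qT}\deg Y_T$ points. Since $4e<11$, the claim follows. ∎

### 3.3 The node bound

The following lemma is proved in Appendix A.

**Lemma 2.** *Suppose that $P$ is affine in each variable separately and has $M\ge1$ distinct nodes. There is a real vector $u$ with the following property. For every admissible $\Lambda$, every program that solves (2) has a path and a generic run for which $c_1,\dots,c_q,\lambda$ are algebraically independent and $[\mathcal K:\mathbb C(c,\lambda)]\ge M$.*

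The idea is visible when $c=\nabla\log P$. Near a node, $c$ behaves like $U^{-\top}$, so a large generic value of $c$ is attained once near every node. The work in the appendix is to show that nothing else the program computes can destroy this behavior.

**Theorem 1.** *In the setting of Lemma 2, every program that solves (2) has cost*
$$s\ge\tfrac14(\log_2M-q).$$
*If it is rational with $T$ rounds, then $s\ge q\big(\tfrac1{11}M^{1/(qT)}-1\big)$.*

*Proof.* Combine Lemmas 1 and 2. ∎

## 4 Layer Jacobians with Many Nodes

For Theorem 1 to be superlinear, we need superexponentially many nodes. In this section we find them in matrices whose rows have rank one, as in the Jacobian of a layer. Throughout, $h,d\ge1$ and
$$k=16^h,\qquad r=4^hd,\qquad q=kd^2=r^2 .$$

### 4.1 A Littlewood-Richardson estimate

We write $s_\nu$ for Schur functions and $(a^b)$ for the partition with $b$ parts equal to $a$; see [17] for the standard facts used here. Let $M_{k,d}$ be the coefficient of $s_{(r^r)}$ in $s_{(d^d)}^k$.

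**Lemma 3.** $M_{k,d}\ge k^{q/32}$.

*Proof.* We first show that $M_{16,a}\ge4^{a^2}$. Let $V$ be the irreducible representation of $SL_{4a}$ with highest weight $(a^a)$. Then $M_{16,a}$ is the dimension of the space of invariants in $V^{\otimes16}$. The representation $V^{\otimes3}$ contains the one with highest weight $(a^{3a})$, which is $V^*$. Hence $V^{\otimes16}$ contains $\operatorname{End}(V^{\otimes4})$.

Write $s_{(a^a)}^4=\sum_\nu n_\nu s_\nu$. Every $\nu$ that occurs has $4a^2$ boxes and at most $4a$ rows, so $M_{16,a}\ge\sum_\nu n_\nu^2$.

Let $H_\nu$ be the product of the hook lengths of $\nu$. The map $s_\nu\mapsto1/H_\nu$ is a ring homomorphism, and $\sum_{|\nu|=j}H_\nu^{-2}=1/j!$. The hooks of $(a^a)$ have mean length $a$, so $H_{(a^a)}\le a^{a^2}$. Applying the Cauchy-Schwarz inequality to $H_{(a^a)}^{-4}=\sum_\nu n_\nu/H_\nu$, we get
$$\sum_\nu n_\nu^2\ge\frac{(4a^2)!}{a^{8a^2}}\ge(4/e)^{4a^2}\ge4^{a^2}.$$

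Now multiply the $k$ factors $s_{(d^d)}$ in groups of 16, keep only the square term of each product, and repeat. Discarded terms have nonnegative coefficients. When the squares have side $a$ there are $q/(16a^2)$ groups, which together contribute a factor of at least $2^{q/8}$. There are $h$ stages, so $M_{k,d}\ge2^{hq/8}=k^{q/32}$. ∎

### 4.2 The construction

Let $x=(X_1,\dots,X_k)$ consist of $k$ matrices of size $d\times d$. We use constant vectors $\gamma_1,\dots,\gamma_{2k}$ of length $k$, and vectors $\xi_{al}$ of length $2d$ for $a\le2k$ and $l\le d$. For $a\le k$, the vector $\xi_{al}^\top$ is row $l$ of $(-X_a\ \ I)$. For $a>k$, it is constant. Define a square matrix of order $2kd$, acting on $k\times2d$ matrices, by
$$A(x):\ Z\longmapsto\big(\gamma_a^\top Z\,\xi_{al}\big)_{a\le2k,\ l\le d}. \tag{4}$$
Each variable occurs in only one row, so $\det A$ is affine in each variable.

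**Lemma 4.** *Let $\mathcal I\subset\mathbb R$ be infinite. The entries of the $\gamma_a$ and of the constant $\xi_{al}$ can be chosen in $\mathcal I$ so that (4) has at least $M_{k,d}$ nodes.*

*Proof.* We first use complex constants. Let $\mathcal P$ be the space of complex polynomials of degree less than $kd$, and let $\omega=e^{2\pi i/k}$. For $b=1,\dots,k$, let $j_bf=(j_b^-f,\,j_b^+f)\in\mathbb C^d\times\mathbb C^d$ list the first $2d$ Taylor coefficients of $f(\omega^b(1+t))$ at $t=0$. Let $Z(f)$ be the matrix with rows $j_bf$. The map $f\mapsto Z(f)$ is injective, since a nonzero $f$ cannot have $2kd$ zeros.

Let $\mathcal P_a$ be spanned by the $d$ monomials with exponent congruent to $a$ modulo $k$. For $f\in\mathcal P_a$ we have $j_bf=\omega^{ab}j_kf$, so $\dim j_k(\mathcal P_a)=d$. For $a\le k$, take $\gamma_{k+a}=(\omega^{-ab})_b$, and let the $\xi_{k+a,l}$ be a basis of the annihilator of $j_k(\mathcal P_a)$. The $kd$ constant rows of $A$ are then independent and vanish on $Z(\mathcal P)$. Their common kernel is therefore exactly $Z(\mathcal P)$. Taking $\gamma_1,\dots,\gamma_k$ to be the unit vectors, we obtain
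$$\ker A(x)=\{Z(f):\ f\in\mathcal P,\ \ j_b^+f=X_bj_b^-f\ \text{ for all }b\}. \tag{5}$$

*Counting kernels.* In the Grassmannian of $r$-dimensional subspaces $K\subset\mathcal P$, let
$$\Sigma_b=\{K:\dim j_b(K)\le d\}.$$
This is the Schubert variety of the partition $(d^{\,r-d})$ for the flag given by order of vanishing at $\omega^b$. The codimensions add up to $kd(r-d)=r(kd-r)$, the dimension of the Grassmannian.

We use the theorem of Mukhin, Tarasov and Varchenko ([25, Corollary 6.3]; see also [30, Theorem 1.11]): *Schubert varieties for the vanishing flags at distinct real points intersect transversally when their codimensions add up to the dimension of the Grassmannian.* A Möbius transformation acts linearly on $\mathcal P$, respects vanishing flags, and can move the points $\omega^b$ to the real line. Hence $\bigcap_b\Sigma_b$ is finite and transversal.

Its cardinality is the dimension of the $SL_r$-invariants in the $k$-th tensor power of the representation $(d^{\,r-d})$. That representation is dual to $(d^d)$, so the cardinality is $M_{k,d}$.

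Fix $K\in\bigcap_b\Sigma_b$. We use the Wronskian argument of [13]. If $K$ has vanishing orders $o_0<\dots<o_{r-1}$ at a point, its Wronskian vanishes there to order $\sum_i(o_i-i)$. At each $\omega^b$ we have $o_d\ge2d$, so this order is at least $d(r-d)$. The Wronskian is nonzero of degree at most $r(kd-r)$, so equality holds at every $\omega^b$. In particular, $o_i=i$ for $i<d$.

Thus $j_b(K)$ is the graph of a unique matrix $X_b$, and this defines a point $x^*$. By (5), $\ker A(x^*)\supseteq Z(K)$. Equality holds, since a larger kernel would give infinitely many points of $\bigcap_b\Sigma_b$. Distinct subspaces $K$ therefore give distinct points $x^*$.

*Each $x^*$ is a node.* Let $\dot A$ be the derivative of $A$ in a direction $\dot x=(\dot X_b)$. We claim that
$$\dot A\,\big(\ker A(x^*)\big)\subseteq\operatorname{im}A(x^*)\quad\Longrightarrow\quad\dot x=0. \tag{6}$$
The constant rows of $A$ have zero derivative. So the hypothesis of (6) gives a linear map $\varphi:K\to\mathcal P$ with
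$$j_b^+\varphi f-X_bj_b^-\varphi f=\dot X_b\,j_b^-f\qquad\text{for all }f\in K\text{ and all }b .$$
If $j_bf=0$, this shows that $j_b\varphi f\in j_b(K)$. That is the condition for $\varphi$ modulo $K$ to be tangent to $\Sigma_b$. By transversality, $\varphi(K)\subseteq K$, so the left side vanishes. As $j_b^-(K)=\mathbb C^d$, we get $\dot X_b=0$, proving (6).

Choose a maximal nonsingular submatrix of $A(x^*)$, and let $U(x)$ be its $r\times r$ Schur complement in $A(x)$. Then $U(x^*)=0$, and (6) says that the derivative of $U$ at $x^*$ is injective. Since $q=r^2$, the entries of $U$ are local coordinates. Also, $\det A$ is $\det U$ times a nonvanishing function, which we absorb into a row of $U$. Hence $x^*$ is a node.

*Real constants.* Consider the set of complex constants for which there are $M_{k,d}$ distinct points of corank $r$ satisfying (6). This set is constructible. By the implicit function theorem applied to the equations $U(x)=0$, it contains a Euclidean neighborhood of the constants above. It therefore contains a nonempty Zariski open set, and hence a point with all coordinates in $\mathcal I$. ∎

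## 5 Lower Bounds

We now place (4) inside a network. The following assumption covers the logistic, tanh, softplus and ReLU activations.

**Assumption 1.** *Either $L\ge2$ and $\phi$ is continuously differentiable and not affine, or $\phi$ is the ReLU, $L\ge3$ and $m_2\ge m_1$.*

In the first case we apply Lemma 4 with the interval $\mathcal I=\phi'(\mathbb R)$, and in the second with $\mathcal I=\mathbb R$.

**Lemma 5.** *Under Assumption 1, let $m_0\ge2d+2k$, $m_1\ge3k$ and $N\ge4kd$, and let $u$ be any real vector of length $2kd$. A program that solves the LM problem for GN or NG yields a program that solves (2) for the matrix (4) and some admissible $\Lambda$. The new program uses the same charged operations.*

*Proof.* Call $2d$ input coordinates *features* and $2k$ others *controls*, and set the rest to zero. All weights leaving the features are zero, so the hidden activations depend only on the controls. We choose $\theta$ and $2k$ control vectors so that, under control $a$,
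$$g^{(1)}=\kappa_a\,(\gamma_a^\top,0,\dots,0)^\top\quad\text{with }\kappa_a\ne0 . \tag{7}$$
Units not mentioned below have bias 1 and zero incoming and outgoing weights.

In the differentiable case, let the first $k$ pre-activations equal $k$ of the controls. Choose control $a$ so that the values of $\phi'$ at these pre-activations form $\gamma_a$. Pass the sum of the $k$ activations to the output through one unit per layer. With small nonzero weights, and biases at a point where $\phi'\ne0$, this chain has a nonzero derivative $\kappa_a$ under each control.

In the ReLU case, the first $k$ units have pre-activation 1; call their outputs $v$. Another $2k$ first-layer units are gates. Gate $a$ has pre-activation $-1$ under control $a$ and $+1$ otherwise; call its output $t_a$. Unit $a$ of the second layer has pre-activation $1+\gamma_a^\top(v-\mathbf 1)-2t_a$. The later layers pass on the sum of these second-layer units. Under control $a$, only second-layer unit $a$ contributes, and its gate is inactive. This gives (7) with $\kappa_a=1$.

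For each row $A_i(x)$ of (4), with $i=(a,l)$, create two samples. Both have control $a$. Their features are $\pm\xi_{al}/\kappa_a$, and their labels are chosen to give residuals $\pm Nu_i/2$. Fill the batch with samples that have control 1, zero features and zero residual. Every input of the program other than $\lambda$ is now affine in $x$.

Split a step as $p=(z,p')$, where $z$ is the block of $W^{(1)}$ from the features to the first $k$ units. By (7), the two samples for row $i$ have Jacobians $(\pm A_i(x),\,C_i)$, where $C_i$ depends neither on $x$ nor on the sign. The cross terms of $B$ cancel within each pair, and so does the $p'$ part of $g$. Therefore
$$Q(p)=\psi(z)+\tfrac12\,p'^\top(B'+\lambda I)p'$$
with $B'\succeq0$. Here $\Lambda=\frac2NI$ for GN and $\Lambda=\frac N2\operatorname{diag}(u_i^2)$ for NG, and both are admissible. The $z$ part of an $\eta$-step for $Q$ is an $\eta$-step for $\psi$, which handles case (a). For case (b), note that $\{(x,\lambda):\|B\|<\lambda\}$ is nonempty and open. ∎

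**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds under Assumption 1. If $m_1\le m_0$ and $C_0m_0\le N\le m_0m_1$, then every program that solves the LM problem for GN or NG has cost*
$$s\ge c_0\,Nm_0\log(N/m_0).$$
*If it is rational with $T$ rounds, then*
$$s\ge c_0\,Nm_0\Big((N/m_0)^{1/(32T)}-C_0\Big).$$

*Proof.* Let $d=\lfloor m_0/4\rfloor$, and let $k$ be the largest power of 16 with $k\le N/(4m_0)$. For $C_0\ge64$ we have $k\ge16$ and $m_0\ge64$. Also $k\le m_1/4$, so Lemma 5 applies. Moreover, $k>N/(64m_0)$ and $q=kd^2\ge Nm_0/1600$.

Take $A$ from Lemma 4 and $u$ from Lemma 2. Theorem 1 and Lemma 3 give
$$s\ge\frac q4\Big(\frac{\log_2k}{32}-1\Big),\qquad\text{and}\qquad s\ge q\Big(\frac{k^{1/(32T)}}{11}-1\Big)\ \text{ in the rational case.}$$
The claims follow for large $C_0$ and small $c_0$. ∎

Our next theorem concerns the one-layer model $\hat y_i=a_i^\top\theta$ on sparse data. Its loss, gradient and Hessian-vector products take a linear number of ordinary arithmetic operations. Its GN matrix is the Hessian.

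**Theorem 3.** *For every large $n$ there is an $n\times n$ sparsity pattern, with at most three entries in each row and column, such that solving the LM problem for GN or NG on data matrices with this pattern costs $\Omega(n\log n)$. For fixed $T$, rational programs with $T$ rounds cost $\Omega(n^{1+1/(96T)})$.*

*Moreover, solving $n\times n$ symmetric positive definite systems with at most seven nonzeros per row costs $\Omega(n\log n)$. This holds for exact solutions and for any fixed relative energy-norm error below 1.*

*Proof.* Take $k=d$ in Lemma 4. To evaluate (4), first form the $2k$ vectors $\gamma_a^\top Z$ and then the $2kd$ inner products. This takes $O(d^3)$ steps of the forms $v=v'+v''$ and $v=\beta v'$, where $\beta$ is a constant or the negative of a variable. By inserting copies, we may assume that every value is used at most twice.

Take the intermediate values and the entries of $Z$ as unknowns. Write one row for each step and one row that selects each output. We obtain a square matrix
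$$\tilde A(x)=\begin{pmatrix}L(x)&C(x)\\ S&0\end{pmatrix},\qquad -S\,L(x)^{-1}C(x)=A(x),$$
with $L(x)$ unit lower triangular. It has order $O(d^3)$ and at most three entries in each row and column. Also $\det\tilde A=\det A$, so it has the same nodes.

Choose the largest $d=16^h$ for which this order is at most $n$, and pad with an identity block. Then $q=d^3=\Theta(n)$. Use $\tilde A(x)$ as the data matrix, with $\theta=0$ and labels $-nu$, where Lemma 2 supplies $u$ for $\tilde A$. Then (1) becomes (2), with $\Lambda=I/n$ for GN and $\Lambda=n\operatorname{diag}(u_i^2)$ for NG. Theorem 1 and Lemma 3 give the first two claims.

Finally, $\tilde A^\top\tilde A/n+\lambda I$ has at most seven nonzeros per row and can be formed at cost $O(n)$. This gives the last claim. ∎

## 6 Computational Costs of Existing Algorithms

Fix the depth, let all input and hidden layers have width $m$, and charge 1 for an evaluation of $\phi$ or $\phi'$. Backpropagation uses a bounded number of products with results of size $m\times N$ or $m\times m$. The SMW method of [27] forms the Gram matrix from
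$$J_iJ_j^\top=\sum_l\big((g_i^{(l)})^\top g_j^{(l)}\big)\big((v_i^{(l-1)})^\top v_j^{(l-1)}+1\big),$$
inverts one $N\times N$ matrix, and backpropagates. It is rational and has a bounded number of rounds. The table lists costs in the model of Section 2.3. Its last two rows assume $m\ll N\le m^2$ and fixed $T$.

| Algorithm | Cost |
|---|---|
| Gradient | $\Theta(Nm+m^2)$ |
| Block-diagonal KFAC | $O(Nm+m^2)$ |
| HF with $n_{\rm HF}$ conjugate gradient iterations | $O(n_{\rm HF}(Nm+m^2))$ |
| SMW-GN and SMW-NG | $O(Nm+m^2+N^2)$ |
| Any solver of the LM problem | $\Omega(Nm\log(N/m))$ |
| Any rational solver with $T$ rounds | $\Omega(Nm(N/m)^{1/(32T)})$ |

### 6.1 Comparison Between Algorithms

**Corollary 1.** *Under Assumption 1, fix the depth and let $N=N(m)\le m^2$. The LM problem for GN or NG can be solved at cost $O(Nm+m^2)$ if and only if $N=O(m)$. In that case the SMW method does so.*

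*Proof.* If $N=O(m)$, then $N^2=O(Nm)$. If $N/m$ is unbounded, Theorem 2 shows that $s/(Nm+m^2)$ is unbounded. ∎

Thus, when $N/m\to\infty$ with $N\le m^2$, no method with the cost of a gradient guarantees any positive fraction of the optimal decrease in (1). This covers KFAC, diagonal scaling, SMW on a sub-batch of size $O(m)$, and any bounded number of conjugate gradient iterations preconditioned by these.

For dense networks, the separation also holds in the classical count of nonscalar operations, in which additions and multiplications by constants are free.

**Corollary 2.** *Let $\phi$ be continuously differentiable and not affine. For every $R$, there are a fully connected network with one hidden layer, a batch size and a number $s_0$ with the following property. The gradient takes at most $s_0$ nonscalar multiplications and evaluations of $\phi$ and $\phi'$. Solving the LM problem takes more than $Rs_0$ nonscalar multiplications, divisions and square roots.*

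*Proof.* Brockett and Dobkin [9] showed that, for fixed $j$, multiplying a $j\times a$ matrix by an $a\times a$ matrix has tensor rank $(1+o(1))a^2$ as $a\to\infty$. Take $m_0=a$, $m_1=j$ and $N=ja$. Backpropagation needs $2j$ such products and $O(Nj)$ further operations, so $s_0=(2+o(1))Na$. Theorem 2 gives a lower bound of $\frac12c_0Na\log j$. Take $j$ large, and then $a$ large. ∎

## 7 Summary and Future Research Directions

We proved that GN and NG steps cannot in general be computed at a constant multiple of the cost of a gradient. When dense linear algebra has linear cost, the boundary for networks of fixed depth is a batch size proportional to the width, and the SMW method reaches it.

Our bounds are worst-case and asymptotic. The constants are far too weak to matter at practical sizes. For unrestricted programs, a gap remains between $Nm\log(N/m)$ and $N^2$, and a polynomial improvement of the lower bound would give polynomially superlinear lower bounds for arithmetic circuits. Two other questions seem more approachable. One is whether the GN threshold for a network with $m_L$ outputs is $Nm_L=O(m)$. The other is whether a superlinear bound holds for approximate steps when the condition number is polynomially bounded.

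## Appendix A. Algebraic techniques

This appendix proves Lemma 2. For a field $\mathbb L$ of characteristic zero, let $\mathbb L\langle t\rangle=\bigcup_e\mathbb L((t^{1/e}))$ be the field of Puiseux series. It is algebraically closed if $\mathbb L$ is. It is real closed if $\mathbb L$ is, with $t$ a positive infinitesimal [5]. In an iterated field of this kind, we find the leading term by minimizing the exponent of the last variable first. This defines a valuation. We write $O(1)$ for elements of nonnegative value and $o(1)$ for elements of positive value.

### A.1 A pole on the singular hypersurface

The polynomial $P$ is irreducible over $\mathbb C$. Indeed, if $P=P_1P_2$, the factors involve disjoint sets of variables, because $P$ is affine in each variable. At a node, the lowest-order term of $P$ is the determinant composed with a linear isomorphism. This form is irreducible, so it is proportional to the lowest-order term of one factor, say $P_1$. No nonzero directional derivative of the determinant vanishes identically. Hence $P_1$ involves every variable, and $P_2$ is constant.

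Write $x=(x',x_q)$ and $P=P_0(x')\,(x_q-\zeta(x'))$, where $P_0=\partial P/\partial x_q$ and $\zeta$ is rational. Let $\nu(x')\ne0$ be a left null vector of $A(x',\zeta(x'))$ with real polynomial entries. Let $S$ index its nonzero entries. Choose a real point $x'_0$ at which none of these entries vanishes, and set $u=\nu(x'_0)$.

**Lemma 6.** *Every program that solves (2) has a path with a generic run in $\overline{\mathbb C(x)}\langle\lambda\rangle$ with the following property. In some entry of the output, the coefficient $\chi$ of $\lambda^0$ has a monic minimal polynomial over $\mathbb C(x)$ in which some coefficient has a pole along $P=0$.*

*Proof.* Suppose first that the program returns $\eta$-steps. Put
$$x'=x'_0+(\epsilon_1,\dots,\epsilon_{q-1}),\qquad x_q=\zeta(x')+\epsilon$$
in $\mathbb R\langle\epsilon_1\rangle\cdots\langle\epsilon_{q-1}\rangle\langle\epsilon\rangle$. Let $\mathbb E$ be the real closure of $\mathbb R(x)$ in this field.

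The set of inputs on which a deterministic program succeeds is semialgebraic. The program can thus be run at the point $(x,\lambda)$ over $\mathbb E\langle\lambda\rangle$. Its success indicator there is the iterated limit of its real success indicators as $\lambda,\epsilon,\epsilon_{q-1},\dots,\epsilon_1$ decrease to zero, in that order. By dominated convergence, a randomized program succeeds at $(x,\lambda)$ with probability at least $1/2$. Fix a deterministic program that succeeds there. Its computation is a generic run; let $z$ be the output.

Put $\sigma=(Az)_S$ and $\rho=\frac12\sum_{i\in S}u_i^2/\Lambda_{ii}>0$. The matrix $A(x)$ is invertible over $\mathbb E$, and $\lambda$ is infinitesimal over $\mathbb E$. Hence $\min\psi\le-\rho/2$, and
$$u_S^\top\sigma+\tfrac12\sigma^\top\Lambda_{SS}\,\sigma\le\psi(z)\le-\eta\rho/2 .$$
It follows that $\sigma$ is bounded by a real number and that $u_S^\top\sigma\le-\eta\rho/2$. Since $\nu-u$ is infinitesimal and supported on $S$, the quantity $\nu^\top Az$ lies between two negative real numbers.

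On the other hand, $\nu^\top A=\epsilon\,\nu^\top A_q$, where $A_q=\partial A/\partial x_q$ is constant. If $z_0$ is the coefficient of $\lambda^0$ in $z$, then $\nu^\top A_qz_0$ has order $-1$ in $\epsilon$. So some entry $\chi$ of $z_0$ has negative order in $\epsilon$. The same must hold for some coefficient of its monic minimal polynomial. On $\mathbb C(x)$, the order in $\epsilon$ is the order along $P=0$, which proves the claim.

Now suppose that the program is exact on an open set. Apply the same limit argument at a point with algebraically independent coordinates that is infinitesimally close to a real point of this set. We get a generic run whose output is the rational function $z^*(x,\lambda)$ that minimizes $\psi$. Embed this run in $\overline{\mathbb C(x)}\langle\lambda\rangle$. The calculation above applies to $z^*$ with $\eta=1$. ∎

We fix this run, and with it $\mathcal K$ and $c$.

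### A.2 Expansion at a node

Fix a node $x^*$, and let $x(U)$ be the power series of its inverse coordinate map. Let $G$ and $H$ be $r\times r$ matrices of indeterminates, with columns $G_i$ and $H_i$. Put
$$\mathbb F=\overline{\mathbb C(G,H)}\langle\delta_1\rangle\cdots\langle\delta_r\rangle,\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_r),\qquad U=GDH^\top .$$
The entries of $U$ are algebraically independent. Let $\mathbb U$ be the algebraic closure of $\mathbb C(U)$ in $\mathbb F$. For a polynomial in $U$, the order in $\delta_r$ is the multiplicity of the factor $\det U$. Call an element of $\mathbb F\langle\tau\rangle\langle\lambda\rangle$ *pole-free* if it contains no negative power of $\delta_r$. The pole-free elements form a ring.

**Lemma 7.** *The substitution $x\mapsto x(\tau U)$ extends to an embedding $\iota:\mathcal K\to\mathbb U\langle\tau\rangle\langle\lambda\rangle$, fixing $\lambda$, under which some entry of the output is not pole-free.*

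*Proof.* Let $a/b$ be the coefficient from Lemma 6, with $P\mid b$ and $P\nmid a$. Suppose its image is pole-free. Since $P(x(\tau U))=\tau^r\det U$, every homogeneous part of $a(x(U))$ is then divisible by $\det U$. Thus $a$ vanishes near $x^*$ on the irreducible hypersurface $P=0$, contradicting $P\nmid a$.

Hence the image of the minimal polynomial of $\chi$ has a root in $\mathbb U\langle\tau\rangle$ that is not pole-free. Extend the substitution to $\overline{\mathbb C(x)}$ so that $\chi$ goes to this root. Then apply it to each coefficient in $\lambda$. ∎

Let $R_t\in\mathbb U$ be the leading coefficient of $\iota(\Delta_t)$ with respect to $\lambda$ and $\tau$. Let $\beta_{tj}\in\mathbb Q$ be the exponent of $\delta_j$ in the leading term of $R_t$ in $\mathbb F$.

**Lemma 8.** *For every $j\le r$ there is a $t$ with $\beta_{tj}\ne0$.*

*Proof.* Fix $j$. We build a ring of pole-free series which the computation cannot leave if all $\beta_{tj}$ vanish.

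Let $\mathbb L$ be the algebraic closure in $\mathbb F$ of $\mathbb C(G_i,H_i,\delta_i:i<j)$. Let $\mathcal O=\mathbb L[[V]]$, where $V$ is an $r\times r$ matrix of indeterminates. We regard $\mathbb C[U]$ as a subring of $\mathcal O$ by putting $U=\sum_{i<j}\delta_iG_iH_i^\top+V$. The substitution $V\mapsto\sum_{i\ge j}\delta_iG_iH_i^\top$ defines a homomorphism $\pi:\mathcal O\to\mathbb F$ that is the identity on $\mathbb C[U]$. It extends coefficientwise to
$$\mathcal R=\bigcup_e\mathcal O((\tau^{1/e}))((\lambda^{1/e})),$$
and every element of $\pi(\mathcal R)$ is pole-free. We need two facts.

*(i) If $f\in\mathcal O$ is not a unit and $\pi(f)\ne0$, then $\delta_j$ has a positive exponent in the leading term of $\pi(f)$.*

Indeed, $\pi(f)$ is a power series in $\delta_j,\dots,\delta_r$ without constant term. It is invariant under permutations of the triples $(\delta_i,G_i,H_i)$ with $i\ge j$, so its set of exponent vectors is symmetric. In the leading term, the exponent of $\delta_j$ is therefore the largest of these exponents, and it is positive.

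*(ii) Every finite étale $\mathcal R$-algebra is a product of copies of $\mathcal R$.*

We use Abhyankar's lemma [20, Exp. XIII, §5], together with the invariance of finite étale covers under passage from $\mathcal A$ to $\mathcal A[[t]]$. They give the following statement: if $\mathcal A$ is a regular Noetherian domain containing $\mathbb C$, then every finite étale $\mathcal A((t))$-algebra becomes, after adjoining a root of $t$, the base change of a finite étale $\mathcal A$-algebra. Apply this with $\mathcal A=\mathcal O((\tau^{1/e}))$ and then with $\mathcal A=\mathcal O$. Since $\mathcal O$ is a complete local ring with algebraically closed residue field, its finite étale algebras split. This proves (ii). (For operations 1–3, one needs only that units of $\mathcal R$ have square roots.)

Now suppose that $\beta_{tj}=0$ for all $t$. We show by induction on $t$ that the image of the run under $\iota$ lifts through $\pi$ to a solution in $\mathcal R$, with every $\Delta_t$ a unit. The inputs $x(\tau U)$ and $\lambda$ lift.

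Assume that the results before operation $t$ have been lifted, and let $f\in\mathcal O$ be the leading coefficient of the lifted $\Delta_t$. The lifted values are algebraic over $\mathbb C(x,\lambda)\subset\mathbb C(U)((\tau))((\lambda))$. By Puiseux's theorem, $f$ is therefore algebraic over $\mathbb C(U)$. So $f$ divides a nonzero element of $\mathbb C[U]$, which implies $\pi(f)\ne0$. Hence $\pi(f)=R_t$.

By (i), $f$ is a unit, and so the lifted $\Delta_t$ is a unit of $\mathcal R$. The equations of operation $t$ then define a finite étale $\mathcal R$-algebra. By (ii), each of their solutions in $\mathbb F\langle\tau\rangle\langle\lambda\rangle$ is the image of a solution in $\mathcal R$. This completes the induction.

The whole output is therefore pole-free, contradicting Lemma 7. ∎

**Lemma 9.** *The $r^2$ entries of $\Gamma=\sum_t\alpha_t\nabla_UR_t/R_t$ are algebraically independent over $\mathbb C$.*

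*Proof.* By Lemma 8 and the choice of the $\alpha_t$, each $\beta_j=\sum_t\alpha_t\beta_{tj}$ is nonzero. The derivations $\partial/\partial G_{ab}$, $\partial/\partial H_{ab}$ and $\delta_j\,\partial/\partial\delta_j$ act termwise on $\mathbb F$ and do not lower values. Apply them to $\sum_t\alpha_t\log R_t$ and use the chain rule. With $\Theta=G^\top\Gamma H$, this gives
$$\Theta D=O(1),\qquad D\,\Theta=O(1),\qquad\delta_j\Theta_{jj}=\beta_j+o(1).$$
In particular, $\Theta_{ij}=O(1/\delta_{\min(i,j)})$.

Perform Gaussian elimination on $\Theta$, starting from the last diagonal entry. The multipliers are $O(\delta_r/\delta_i)=o(1)$. Entry $(i,j)$ of the remaining block changes by $O(\delta_r/(\delta_i\delta_j))=o(1/\delta_{\min(i,j)})$, so that block satisfies the same estimates. By induction,
$$\Gamma=G'D'H'^\top,\qquad G'=G^{-\top}+o(1),\qquad H'=H^{-\top}+o(1),$$
where $D'$ is diagonal with $D'_{jj}=(\beta_j+o(1))/\delta_j$.

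Let $F$ be a nonzero polynomial on $r\times r$ matrices, and expand
$$F(G'D'H'^\top)=\sum_{e}F_e(G',H')\prod_j(D'_{jj})^{e_j}.$$
Not all the polynomials $F_e$ vanish. The entries of $G^{-\top}$ and $H^{-\top}$ are algebraically independent, so $F_e(G',H')$ has value zero whenever $F_e\ne0$. The nonzero terms of the sum thus have distinct values, and $F(\Gamma)\ne0$. ∎

### A.3 Proof of Lemma 2

For a node $x^*$, pull back the valuation of $\mathbb U\langle\tau\rangle\langle\lambda\rangle$ in $\lambda$ and $\tau$ along $\iota$. This gives a valuation $v_{x^*}$ on $\mathcal K$. In what follows, $o(1)$ refers to $\lambda$ and $\tau$.

The operator $\nabla_U$ acts coefficientwise, so
$$\frac{\nabla_U\,\iota(\Delta_t)}{\iota(\Delta_t)}=\frac{\nabla_UR_t}{R_t}+o(1).$$
Let $\mathcal J$ be the invertible Jacobian of $x(U)$ at $U=0$. By (3) and the chain rule,
$$\iota(c)=\tau^{-1}\big(\mathcal J^{-\top}\operatorname{vec}\Gamma+o(1)\big).$$
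By Lemma 9, the entries of $\mathcal J^{-\top}\operatorname{vec}\Gamma$ are algebraically independent. Consider a nonzero polynomial $\sum_{i\ge i_0}\lambda^iF_i(c)$ with $F_{i_0}\ne0$. Its image under $\iota$ is then nonzero, with leading monomial $\lambda^{i_0}\tau^{-\deg F_{i_0}}$.

This has two consequences. First, $c_1,\dots,c_q,\lambda$ are algebraically independent, so $\mathcal K$ is finite over $\mathbb C(c,\lambda)$. Second, the restriction of $v_{x^*}$ to $\mathbb C(c,\lambda)$ is the same for every node.

The valuations for different nodes are inequivalent, because every coordinate of $x-x^*$ has positive value under $v_{x^*}$. A valuation has at most $[\mathcal K:\mathbb C(c,\lambda)]$ inequivalent extensions to $\mathcal K$ [14, Chapter 3]. Therefore $[\mathcal K:\mathbb C(c,\lambda)]\ge M$. ∎
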